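\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}

\title{A Newton-type Multilevel Method\\ with Sublogarithmic Work per Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel optimization methods are expected to be faster than single-level methods. The available theory shows that they match the iteration count of a single-level method, or the cost $O(N\log(1/\eps))$ of multigrid. We prove a strict gain over both. Consider a strongly convex elliptic energy on a grid with $N$ cells, in any dimension $d\ge2$, with no spatial regularity of the data. We construct a Newton-type multilevel method that reaches any accuracy $\eps\ge N^{-O(1)}$ with $O(N\log\log(1/\eps))$ evaluations of local terms and $O(N(\log(1/\eps))^{d/(d+1)+\delta})$ arithmetic operations, for every $\delta>0$. The first bound is optimal. The second is below the cost of multigrid even for linear equations, and relies on fast rectangular matrix multiplication. In contrast, every method that evaluates the objective in full sweeps needs $\Omega(N\log(1/\eps))$ evaluations. This includes Newton's method, even if its linear systems are solved for free.
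\end{abstract}

\section{Introduction}

Multigrid solves a discretized linear elliptic equation with $N$ unknowns to relative accuracy $\eps$ in $O(N\log(1/\eps))$ operations, a cost that is usually called optimal \cite{Hackbusch,Oswald}. Nash \cite{Nash} carried the idea over to optimization. Trust-region and line search versions were developed by Gratton, Sartenaer and Toint \cite{GST} and by Wen and Goldfarb \cite{WG}.

Ho, Ko\v{c}vara and Parpas \cite{HKP} asked for a theoretical reason why such algorithms outperform single-level ones. They studied a method, NeMO, whose coarse model is built from the fine gradient and Hessian. They showed that its coarse steps have a \emph{composite} rate: an error $t$ becomes at most $r_1t+r_2t^2$. For one-dimensional problems they related $r_1$ to the smoothness of the error. Other analyses show that multilevel schemes retain the rates of their single-level counterparts \cite{CGRV,TV}, and subspace correction methods have mesh-independent linear rates \cite{TX}. None of these results gives less work than $O(N\log(1/\eps))$, which the gradient method already attains with a multigrid preconditioner. In the experiments of \cite{HKP}, too, most of the advantage of NeMO disappears once Newton's method is given a two-grid linear solver.

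Each term of the composite rate presents an obstacle. For an energy that is not quadratic in the gradient, the coefficient $r_2$ of Newton's method in the $H^1$ norm can be of order $\sqrt N$. The mesh-independence principle \cite{ABPR} does not help, because the Hessian is not Lipschitz continuous on $H^1$. Moreover, making $r_1$ small takes about $\log(1/r_1)$ multigrid cycles, so fewer outer iterations need not mean less work. We remove both obstacles. The contributions of this paper are the following.
\begin{itemize}
\item We introduce an adaptive coarse model whose correction costs $O(N)$. Combined with an inexact Newton step, it gives global convergence of an order $1+\alpha>1$, with constants independent of the mesh (Theorem~\ref{thm:rate}).
\item We solve the Newton system to accuracy $e^{-p}$ in $o(Np)$ operations as $\min\{N,p\}\to\infty$. This holds in every dimension and for arbitrary uniformly elliptic coefficients (Theorem~\ref{thm:linear}).
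\item We deduce that, for $\eps\ge N^{-O(1)}$, the nonlinear problem is solved with $O(N\log\log(1/\eps))$ evaluations and $O(N(\log(1/\eps))^{d/(d+1)+\delta})$ operations (Theorem~\ref{thm:main}).
\item We prove that the evaluation count is optimal, and that all methods working in full sweeps need $\Omega(N\log(1/\eps))$ evaluations (Theorem~\ref{thm:lower}).
\end{itemize}
To our knowledge, this is the first separation in total work between a multilevel optimization method and all full-sweep methods. For $d\ge3$ we know of no earlier $o(N\log(1/\eps))$ bound at polynomial accuracy, even for linear equations with rough coefficients. Rank-structured direct solvers \cite{XCGL,HY} are an alternative, particularly in the plane. Their cost depends polynomially on off-diagonal ranks, and the best rank bound for rough coefficients on well-separated sets is of order $\log^{d-1}(1/\eps)$ \cite{HMP}. Nested iteration reaches discretization accuracy in $O(N)$ operations when the solution is regular \cite{Hackbusch}. We assume no regularity, and $\eps$ is the distance to the discrete minimizer.

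Several known ideas enter the proofs. Correcting Newton's method where the nonlinearity is strong is the principle of nonlinear elimination \cite{LRW,CL}. Our choice of that region uses discrete forms of reverse H\"older inequalities and hole filling \cite{Giaquinta}. The local operators of Section~\ref{sec:linear} come from numerical homogenization \cite{MP,Owhadi}, with a penalty as in \cite{CEL} and localization by iteration as in \cite{KY}. They are combined in a cycle of the type of \cite{AV}. Grouping identical blocks is the ``four Russians'' idea \cite{ADKF}, which we couple with the rectangular matrix multiplication of Lotti and Romani \cite{LR}. The lower bounds use nested intervals in the tradition of \cite{NY}; doubly logarithmic bounds for full second-order oracles appear in \cite{ASS}.

Section~\ref{sec:models} describes the problem and the coarse model. Section~\ref{sec:conv} states the algorithm and proves its rate of convergence. Section~\ref{sec:linear} treats the Newton systems and the total work. Section~\ref{sec:lower} contains the lower bounds.

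\section{Multilevel Models}\label{sec:models}

We first fix the class of problems and the measure of cost. We then introduce the transfer operators and the coarse model.

\subsection{Problem Formulation}

Let $d\ge2$, let $n\ge2$ be a power of two, and put $N=n^d$. The \emph{nodes} are $\Omega=\{1,\dots,n-1\}^d$ and the \emph{cells} are $\cC=\{0,\dots,n-1\}^d$. The cell $z$ has the corners $z+\{0,1\}^d$. Vectors in $\R^\Omega$ are extended by zero to $\Z^d$. For a function $x$ on $\Z^d$ define
\[
Gx(z)=\Big(\frac{x(z)}{n},\ \big(x(z+\sigma)-x(z)\big)_{\sigma\in\{0,1\}^d\setminus\{0\}}\Big)\in\R^{2^d}.
\]
If $x\in\R^\Omega$, then $Gx$ vanishes outside $\cC$. The matrix $A=G^TG$ on $\R^\Omega$ is spectrally equivalent to the unscaled finite difference Dirichlet Laplacian. The fine model is
\begin{equation}\label{eq:fine}
\min_{x\in\R^\Omega} f(x),\qquad f(x)=\sum_{z\in\cC}W_z(Gx(z)).
\end{equation}

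\begin{assumption}\label{ass}
The functions $W_z$ are twice differentiable. There are known constants $\mu,L,M>0$ such that, for all $z,\xi,\xi'$ and $x$,
\[
\|\nabla^2W_z(\xi)\|\le L,\qquad
\|\nabla^2W_z(\xi)-\nabla^2W_z(\xi')\|\le M|\xi-\xi'|,\qquad
\nabla^2f(x)\succeq\mu A .
\]
\end{assumption}

The assumption is in force throughout. If $x(z)=nu(z/n)$, then $Gx$ consists of values and difference quotients of $u$. Thus $f/N$ covers the usual finite difference and linear finite element discretizations of uniformly convex energies $\int W(\cdot,u,\nabla u)$ on the unit cube. The terms of neighbouring cells may be unrelated. We write $x_\star$ for the minimizer and measure the error in the discrete $H^1$ norm,
\[
\err(x)=N^{-1/2}\|x-x_\star\|_A,\qquad \|v\|_A^2=v^TAv .
\]

An \emph{evaluation} returns $W_z(\xi)$, $\nabla W_z(\xi)$ and $\nabla^2W_z(\xi)$ for one $z$ and one $\xi$. An \emph{operation} is an arithmetic operation, square root or comparison on real numbers, or an elementary index operation. There is no floor function, so extracting a binary digit of a real number costs a comparison.

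The letters $c,C$, and the constants in $O(\cdot)$ and $\asymp$, depend only on $d,\mu,L,M$ and on the parameters $\delta,b$ where these occur. For symmetric matrices, $X\asymp Y$ means $cY\preceq X\preceq CY$. The norm $\|\cdot\|$ is Euclidean. For $S\subset\Z^d$, the $\ell^2(S)$ and $\ell^\beta(S)$ norms are $\|\cdot\|_S$ and $\|\cdot\|_{\beta,S}$. Distances in $\Z^d$ are taken in the maximum norm, and $Q(z,r)$ is the set of lattice points within distance $r$ of $z$.

We call $H$ \emph{admissible} if $H=G^T\operatorname{diag}(a_z)_{z\in\cC}\,G\succeq\mu A$, with symmetric blocks satisfying $\|a_z\|\le L$. Hessians of $f$ and their averages are admissible. In particular,
\begin{equation}\label{eq:secant}
\nabla f(x)=\bar H(x-x_\star)\ \text{ for an admissible }\bar H,\qquad f(x)-f(x_\star)\asymp\|x-x_\star\|_A^2 .
\end{equation}

\subsection{Prolongation and Restriction}

Let $\ell\le n$ be a power of two and $\Omega_\ell=\Omega\cap\ell\Z^d$. The prolongation $P_\ell:\R^{\Omega_\ell}\to\R^\Omega$ is multilinear interpolation with zero boundary values. For $y\in\Omega_\ell$, let $(R_\ell v)(y)$ be the value at $y$ of the multilinear least squares fit to $v$ on $y+\{0,\dots,\ell\}^d$. Then $P_1=R_1=I$, and
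\begin{gather}
R_\ell P_\ell=I,\qquad \|R_\ell v\|\le C\ell^{-d/2}\|v\|,\qquad
\|P_\ell\zeta\|+\ell\|P_\ell\zeta\|_A\le C\ell^{d/2}\|\zeta\|,\label{eq:PR1}\\
\|v-P_\ell R_\ell v\|\le C\ell\|v\|_A,\qquad \|P_\ell R_\ell v\|_A\le C\|v\|_A .\label{eq:PR2}
\end{gather}
These are the standard quasi-interpolation estimates. On an interior coarse cube, \eqref{eq:PR2} follows from the Poincar\'e inequality because $P_\ell R_\ell$ reproduces constants there. On a cube touching the boundary it follows from the Friedrichs inequality.

The matrix $P_\ell^TAP_\ell$ is equivalent to $\ell^{d-2}$ times the Laplacian of the coarse grid. A classical multilevel preconditioner \cite{Oswald} therefore gives a symmetric $B_\ell$, applicable in $O(N\ell^{-d})$ operations, with
\begin{equation}\label{eq:B}
c\,(P_\ell^TAP_\ell)^{-1}\preceq B_\ell\preceq(P_\ell^TAP_\ell)^{-1}.
\end{equation}
By \eqref{eq:secant}, the error is equivalent to a computable quantity:
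\begin{equation}\label{eq:lambda}
\lambda(x):=\big(N^{-1}\nabla f(x)^TB_1\nabla f(x)\big)^{1/2}\asymp\err(x).
\end{equation}

\subsection{The Adaptive Coarse Model}

Both interpolation and block-coordinate prolongations are discussed in \cite{HKP}. Our coarse model uses them together. It is specified by a point $y\in\R^\Omega$, a set $U\subset\Omega$ and a power of two $\ell\le n$.

Let $U'$ be the set of nodes within distance $2\ell$ of $U$, and let $T$ be the set of cells with a corner in $U'$. For $\zeta=(\zeta_1,\zeta_2)\in\R^{\Omega_\ell}\times\R^{U'}$ put
\[
P\zeta=P_\ell\zeta_1+\zeta_2,\qquad \|\zeta\|_*^2=\zeta_1^TB_\ell^{-1}\zeta_1+\|\zeta_2\|^2 .
\]
Write $D_z(\xi)=W_z(Gy(z)+\xi)-W_z(Gy(z))-\nabla W_z(Gy(z))^T\xi$. The coarse model is $\phi(\zeta)=\Phi(P\zeta)$, where
\[
\Phi(v)=f(y)+\nabla f(y)^Tv+\sum_{z\in T}D_z(Gv(z))+\frac L2\sum_{z\in\cC\setminus T}|Gv(z)|^2 .
\]
It keeps the terms in $T$ and replaces the others by quadratic upper bounds.

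We minimize $\phi$ by Nesterov's accelerated gradient method, and use the following property \cite[Theorem~2 and its proof]{Nesterov}. If $\phi$ is convex with $\Lambda$-Lipschitz gradient in a Euclidean norm $\|\cdot\|_*$, then $j$ steps from the origin give a point $\hat\zeta$ with
\begin{equation}\label{eq:nesterov}
\phi(\hat\zeta)\le\phi(\zeta)+2\Lambda j^{-2}\|\zeta\|_*^2\qquad\text{for every }\zeta .
\end{equation}
The \emph{coarse correction step} takes $j=\ell^2$ and returns $\hat y=y+P\hat\zeta$.

\begin{lemma}\label{lem:coarse}
The coarse correction step uses $O(N+\ell^{d+2}|U|)$ operations and evaluations. For every $v$ supported in $U$,
\[
f(\hat y)\le f(y+v)+C\ell^{-2}\|v\|_A^2 .
\]
\end{lemma}

\begin{proof}
We have
\[
\Phi(v)-f(y+v)=\sum_{z\in\cC\setminus T}\Big(\frac L2|Gv(z)|^2-D_z(Gv(z))\Big).
\]
This function is convex and nonnegative, and it vanishes if $v$ is supported in $U$. Also $\nabla^2\Phi\preceq LA$ and $\|P\zeta\|_A\le C\|\zeta\|_*$. Hence \eqref{eq:nesterov} applies with $\Lambda\le C$.

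Given $v$ supported in $U$, take $\zeta=(R_\ell v,\,v-P_\ell R_\ell v)$. The second component is supported in $U'$, and $P\zeta=v$. By \eqref{eq:PR2} and \eqref{eq:B}, $\|\zeta\|_*\le C\ell\|v\|_A$. Therefore
\[
f(\hat y)\le\phi(\hat\zeta)\le f(y+v)+C\ell^{-4}\ell^2\|v\|_A^2 .
\]

Outside $T$ we have $GP\zeta=GP_\ell\zeta_1$. The last sum in $\Phi(P\zeta)$ is thus a quadratic form in $\zeta_1$ with $O(1)$ entries per row. We assemble this form and $P^T\nabla f(y)$ once, at cost $O(N+\ell^d|U|)$. Each of the $\ell^2$ steps then costs $O(N\ell^{-d}+\ell^d|U|)$. Since $d\ge2$, the cost bound follows.
\end{proof}

\section{Convergence of the Method}\label{sec:conv}

The method is stated in Algorithm~\ref{alg}. After a Newton step, it marks the cells on which the step was too long for the Taylor expansion to be accurate. It then enlarges the marked set and performs a coarse correction. The constants $\alpha,\bar\lambda\in(0,1)$ are fixed in Theorem~\ref{thm:rate}.

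\begin{algorithm}[ht]
\caption{Newton-type multilevel method with an adaptive coarse model}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in\R^\Omega$ and $\eps>0$.
\FOR{$k=0,1,2,\dots$}
\STATE Compute $\lambda_k=\lambda(x_k)$. Stop if $\lambda_k\le c\eps$, where $c$ is the lower constant in \eqref{eq:lambda}.
\IF{$\lambda_k>\bar\lambda$}
\STATE Set $x_{k+1}=x_k-L^{-1}B_1\nabla f(x_k)$.
\ELSE
\STATE Set $\tau=\lambda_k^\alpha$ and $H=\nabla^2f(x_k)$.
\STATE \emph{Fine correction:} find $s$ with $\|Hs+\nabla f(x_k)\|_{H^{-1}}\le\tau\|\nabla f(x_k)\|_{H^{-1}}$.
\STATE Set $y=x_k+s$ and $S=\{z\in\cC:|Gs(z)|>\tau\}$.
\STATE \emph{Coarse correction:} if $S=\emptyset$, set $x_{k+1}=y$. Otherwise take $U=U(S,\tau)$ from Lemma~\ref{lem:local} and the least power of two $\ell\ge1/\tau$, and set $x_{k+1}=\hat y$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Localization of the Error}

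A residual that is concentrated on few cells causes an error throughout the domain. We will show that almost all of this error can be removed on a moderately larger set, which does not depend on the coefficients. The starting point is a reverse H\"older inequality. Let $\beta=2d/(d+2)$, so that $1/\beta-1/2=1/d$.

\begin{lemma}\label{lem:RH}
Let $H$ be admissible, $z\in\Z^d$, and $r\ge1$ an integer. If $w\in\R^\Omega$ and $Hw=0$ on $\Omega\cap Q(z,4r)$, then
\[
\|Gw\|_{Q(z,r)}\le Cr^{-1}\|Gw\|_{\beta,Q(z,4r)} .
\]
\end{lemma}

\begin{proof}
Put $Q=Q(z,4r)$ and $J=r^{-1}\|Gw\|_{\beta,Q}$. If $Q(z,3r)\subset\Omega$, let $\bar w$ be the mean of $w$ on $Q$. Otherwise let $\bar w=0$; in this case $w$ vanishes on a fixed fraction of $Q$. Set $u=w-\bar w$. In both cases,
\begin{equation}\label{eq:SP}
r^{-1}\|u\|_Q\le CJ,\qquad |Q|^{1/2}|\bar w|/n\le J .
\end{equation}
The first bound is the discrete Sobolev--Poincar\'e inequality. The second follows from $|w|/n\le|Gw|$ and H\"older's inequality.

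For functions on $\Z^d$ write
\[
a(u,v)=\sum_{z'\in\cC}Gu(z')^Ta_{z'}Gv(z')=\sum_{i,j\in\Z^d}h_{ij}u(i)v(j).
\]
The coefficients $h_{ij}$ are symmetric and bounded, and they vanish if $i$ and $j$ are at distance more than one. Let $\eta:\Z^d\to[0,1]$ be $1/r$-Lipschitz, equal to $1$ on $Q(z,2r)$, and zero at distance at least $3r$ from $z$. Then $\eta u$ and $\eta^2u$ belong to $\R^\Omega$. By symmetry,
\[
\mu\|\eta u\|_A^2\le a(\eta u,\eta u)
=a(u,\eta^2u)-\frac12\sum_{i,j}h_{ij}\big(\eta(i)-\eta(j)\big)^2u(i)u(j).
\]
The last sum has modulus at most $CJ^2$ by \eqref{eq:SP}. Since $a(w,\eta^2u)=0$ and $|G1|=1/n$, we also have
\[
|a(u,\eta^2u)|=|\bar w\,a(1,\eta^2u)|\le LJ\|\eta^2u\|_A\le CJ\big(\|\eta u\|_A+r^{-1}\|u\|_Q\big).
\]
Hence $\|\eta u\|_A\le CJ$. On $Q(z,r)$ we have $Gw=G(\eta u)+\bar w\,G1$, and \eqref{eq:SP} completes the proof.
\end{proof}

\begin{lemma}\label{lem:local}
There is a constant $\gamma>0$ with the following property. Given $S\subset\cC$ and $\tau\in(0,1)$, one can compute in $O(N+\tau^{-\gamma}|S|)$ operations a set $U=U(S,\tau)\subset\Omega$ such that $|U|\le C\tau^{-\gamma}|S|$ and
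\[
\|Gw\|_S\le\tau\|w\|_A
\]
whenever $H$ is admissible, $w\in\R^\Omega$, and $Hw=0$ on $U$.
\end{lemma}

\begin{proof}
If $S$ is empty, take $U=\emptyset$. Otherwise we enlarge $S$ repeatedly.

\emph{One enlargement.} Let $\vartheta\le384^{-d}$ be a constant to be chosen. Call a dyadic lattice cube $Q$ \emph{heavy} if $|S\cap Q|>\vartheta|Q|$. Let $S^+$ be the union of the concentric triples $3Q$ of all heavy cubes. The maximal heavy cubes are disjoint, so
\[
S\subset S^+,\qquad |S^+|\le\kappa|S|,\qquad \kappa=3^d/\vartheta .
\]
A lattice cube $Q'$ is covered by at most $2^d$ dyadic cubes that meet it and whose side is between one and two times its own. Each of their triples contains $Q'$. If $Q'\not\subset S^+$, none of them is heavy, and so $|S\cap Q'|\le4^d\vartheta|Q'|$.

Let $\rho(z)$ be the distance from $z$ to $\Z^d\setminus S^+$. It follows that
\[
|S\cap Q(z,\rho(z))|\le12^d\vartheta\rho(z)^d\qquad(z\in S^+).
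\]
In particular $\rho\ge32$ on $S$.

Suppose that $Hw=0$ on $\Omega\cap S^+$, and write $E(V)=\|Gw\|_V^2$. If $\rho(z)\ge16$, put $Q_z=Q(z,\rho(z)/2)\subset S^+$. Lemma~\ref{lem:RH} with $r=\lfloor\rho(z)/8\rfloor$, followed by H\"older's inequality on $Q_z\cap S$ and on $Q_z\setminus S$, gives
\begin{equation}\label{eq:hole}
E\big(Q(z,\rho(z)/16)\big)\le C\vartheta^{2/d}E(Q_z\cap S)+CE(Q_z\setminus S),
\end{equation}
where $C$ does not depend on $\vartheta$.

Multiply \eqref{eq:hole} by $\rho(z)^{-d}$ and sum over all $z$ with $\rho(z)\ge16$. If $i\in Q_z$, then $z\in Q(i,\rho(i))$ and $\rho(z)\ge2\rho(i)/3$. So each point $i$ has total weight at most $C$ on the right. If $i\in S$, then every $z\in Q(i,\rho(i)/32)$ satisfies $16\le\rho(z)\le2\rho(i)$ and $i\in Q(z,\rho(z)/16)$. So each point of $S$ has total weight at least $c$ on the left. We obtain
\[
E(S)\le C\vartheta^{2/d}E(S)+CE(S^+\setminus S).
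\]
Fix $\vartheta$ so that $C\vartheta^{2/d}\le1/2$. Then $E(S)\le2C\big(E(S^+)-E(S)\big)$, that is,
\begin{equation}\label{eq:theta}
E(S)\le\theta E(S^+)\quad\text{for a constant }\theta<1 .
\end{equation}

\emph{Iteration.} Put $S_0=S$ and $S_{j+1}=S_j^+\cap\cC$. Let $m$ be the least integer with $\theta^m\le\tau^2$, and set $U=S_m\cap\Omega$. Then $|U|\le\kappa^m|S|\le\kappa\tau^{-\gamma}|S|$ with $\gamma=2\log\kappa/\log(1/\theta)$. For $j<m$ we have $\Omega\cap S_j^+\subset U$ and $E(S_j^+)=E(S_{j+1})$. Hence \eqref{eq:theta} gives $E(S)\le\theta^m\|w\|_A^2$.

\emph{Cost.} Only dyadic subcubes of $\cC$ are needed to find $S_{j+1}$. The number of these that meet $S_j$ is at most
\[
\sum_{i\ge0}\min\{|S_j|,N2^{-id}\}\le C(N|S_j|)^{1/2}.
\]
We count the points of $S_j$ in them from the bottom up, and list the triples of the maximal heavy cubes. After one initialization of cost $O(N)$, this takes $O((N|S_j|)^{1/2})$ operations. The sum over $j<m$ is $O((N\kappa^m|S|)^{1/2})=O(N+\tau^{-\gamma}|S|)$.
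\end{proof}

\subsection{The Superlinear Rate}

\begin{theorem}\label{thm:rate}
Let $\alpha$ be the largest number of the form $2^{-i}$ with $\alpha\le2/(d+\gamma+4)$, and let $\bar\lambda$ be a sufficiently small constant. Algorithm~\ref{alg} takes $O(\log(2+\err(x_0)))$ gradient steps. All subsequent iterations satisfy
\[
\err(x_{k+1})\le C\err(x_k)^{1+\alpha},\qquad \lambda_{k+1}\le\lambda_k^{1+\alpha/2}.
\]
Each iteration uses $O(N)$ evaluations and, apart from the computation of $s$, $O(N)$ operations.
\end{theorem}

\begin{proof}
Since $B_1\preceq A^{-1}$, a gradient step lowers $f$ by at least $N\lambda_k^2/(2L)$. By \eqref{eq:secant} and \eqref{eq:lambda}, this is a fixed fraction of $f(x_k)-f(x_\star)$. So $\lambda_k\le\bar\lambda$ after the stated number of steps.

Now let $\lambda_k\le\bar\lambda$, and write $x=x_k$ and $\Delta=\|x-x_\star\|_A$. Then $\|s\|_A\le C\Delta$ and
\[
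\nabla f(y)=\big(\nabla f(x)+Hs\big)+G^Tg,
\]
where $g(z)=\nabla W_z(Gy(z))-\nabla W_z(Gx(z))-\nabla^2W_z(Gx(z))\,Gs(z)$. Assumption~\ref{ass} gives $|g|\le2L|Gs|$ on $S$ and $|g|\le\frac12M\tau|Gs|$ outside $S$. Consequently,
\begin{equation}\label{eq:residual}
|w^T\nabla f(y)|\le C\Delta\big(\tau\|w\|_A+\|Gw\|_S\big)\qquad\text{for all }w\in\R^\Omega .
\end{equation}
The choice of $\alpha$ also gives
\begin{equation}\label{eq:size}
|S|\le\tau^{-2}\|s\|_A^2\le C\tau^{-2}\lambda_k^2N\le C\tau^{d+\gamma+2}N .
\end{equation}
If $S\ne\emptyset$ and $\bar\lambda$ is small, then \eqref{eq:size} implies $1/\tau\le n$. Hence $\ell\le n$, and the coarse correction is well defined.

Write $\nabla f(y)=\bar H(y-x_\star)$ as in \eqref{eq:secant}. Let $-v$ be the $\bar H$-orthogonal projection of $y-x_\star$ onto the vectors supported in $U(S,\tau)$, and put $w=y+v-x_\star$. Then $\|v\|_A\le C\Delta$ and $\bar Hw=0$ on $U(S,\tau)$. By \eqref{eq:residual} and Lemma~\ref{lem:local},
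\[
\mu\|w\|_A^2\le w^T\bar Hw=w^T\nabla f(y)\le C\tau\Delta\|w\|_A .
\]
Thus $\|w\|_A\le C\tau\Delta$. If $S=\emptyset$, then $x_{k+1}-x_\star=w$. Otherwise Lemma~\ref{lem:coarse} gives
\[
f(x_{k+1})-f(x_\star)\le f(x_\star+w)-f(x_\star)+C\tau^2\Delta^2\le C\tau^2\Delta^2 .
\]
In both cases $\err(x_{k+1})\le C\tau\err(x_k)$. With \eqref{eq:lambda}, this proves both rate estimates when $\bar\lambda$ is small. In particular, no further gradient step is taken.

Finally, \eqref{eq:size} yields $\ell^{d+2}|U|\le C\tau^{-d-\gamma-2}|S|\le CN$. The cost bounds follow from Lemmas~\ref{lem:coarse} and~\ref{lem:local}.
\end{proof}

\section{The Cost of the Fine Correction Step}\label{sec:linear}

If the Newton systems were solved by multigrid, Algorithm~\ref{alg} would still need order $N\log(1/\eps)$ operations. In this section we construct a cycle that gains $q$ digits at a cost of $O(Nq^\delta)$.

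The cycle works with $q/\ell$ digits on the grid of spacing $\ell$. As a result, its matrices on all levels depend only on the coefficients within distance $O(q)$. Once the coefficients are rounded to $O(q)$ digits, the same small matrices recur in many places, and their products with vectors can be computed together.

For positive definite matrices, $X\approx_\eta Y$ means $e^{-\eta}Y\preceq X\preceq e^\eta Y$. A matrix indexed by lattice points has \emph{reach} $r$ if its entries vanish for pairs of points at distance more than $r$.

\subsection{A Local Two-level Factorization}

Let $H\asymp A$ be symmetric with reach one. For a power of two $\ell<n$ define
\begin{equation}\label{eq:K}
F_\ell=H+\ell^{d-2}R_\ell^TR_\ell,\qquad
K_\ell=\big(\ell^{2-d}I+R_\ell H^{-1}R_\ell^T\big)^{-1}.
\end{equation}
By \eqref{eq:PR1} and \eqref{eq:PR2}, $\|v\|\le C\ell\|v\|_A+C\ell^{d/2}\|R_\ell v\|$. Together with the bound on $R_\ell$, this gives $F_\ell\asymp A+\ell^{-2}I$. The latter matrix has condition number $O(\ell^2)$. Chebyshev approximation therefore provides an explicit polynomial $\Pi_\ell$ in $A$, of degree $O(\ell)$, with $cF_\ell^{-1}\preceq\Pi_\ell\preceq F_\ell^{-1}$.

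For an integer $\nu\ge1$ put
\begin{equation}\label{eq:X}
X_\ell=\sum_{i=0}^{\nu-1}(I-\Pi_\ell F_\ell)^i\,\Pi_\ell,\qquad
\Psi_\ell=(I-X_\ell H)P_\ell,\qquad
\widetilde K_\ell=P_\ell^T(H-HX_\ell H)P_\ell .
\end{equation}
These three matrices have reach $O(\ell\nu)$.

\begin{lemma}\label{lem:two}
We have $K_\ell\asymp P_\ell^TAP_\ell$. For every $t\ge1$ there is $\nu=O(t)$, independent of $H$ given the constants in $H\asymp A$, such that
\[
\widetilde K_\ell\approx_{\eta}K_\ell,\qquad
X_\ell+\Psi_\ell\widetilde K_\ell^{-1}\Psi_\ell^T\approx_{\eta}H^{-1},\qquad \eta=e^{-t}.
\]
\end{lemma}

\begin{proof}
We omit the index $\ell$. Consider
\[
\cM=\begin{pmatrix}F&HP\\ P^TH&P^THP\end{pmatrix}.
\]
Change variables from $(v,\zeta)$ to $u=v+P\zeta$ and $r=\zeta-Ru$. This change is invertible, and $r=-Rv$ because $RP=I$. The quadratic form of $\cM$ becomes
\[
\cM[v,\zeta]=\|u\|_H^2+\ell^{d-2}\|r\|^2 .
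\]
So $\cM$ is positive definite. Since $\zeta=Ru+r$, inverting this block diagonal form gives
\begin{equation}\label{eq:blocks}
\begin{pmatrix}I&P\end{pmatrix}\cM^{-1}\begin{pmatrix}I&P\end{pmatrix}^T=H^{-1},\qquad
\begin{pmatrix}0&I\end{pmatrix}\cM^{-1}\begin{pmatrix}0&I\end{pmatrix}^T=K^{-1}.
\end{equation}
From $P\zeta=PRu+Pr$, $v=u-P\zeta$ and \eqref{eq:PR1}--\eqref{eq:PR2} we obtain
\begin{equation}\label{eq:stable}
\|P\zeta\|_A^2+v^TFv\le C\,\cM[v,\zeta].
\end{equation}
By \eqref{eq:blocks}, $\zeta^TK\zeta=\min_v\cM[v,\zeta]$. Thus \eqref{eq:stable} and the choice $v=0$ prove the first claim.

The matrix $X=\big(I-(I-\Pi F)^\nu\big)F^{-1}$ is symmetric, and
\[
\big(1-(1-c)^\nu\big)F^{-1}\preceq X\preceq F^{-1}.
\]
Let $\widetilde\cM$ be $\cM$ with the block $F$ replaced by $X^{-1}$. By \eqref{eq:stable},
\[
\cM\preceq\widetilde\cM\preceq\big(1+C(1-c)^\nu\big)\cM .
\]
Hence $\widetilde\cM\approx_\eta\cM$ for some $\nu=O(t)$. The Schur complement of $\widetilde\cM$ is $\widetilde K$, and block inversion gives
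\[
\widetilde\cM^{-1}=\begin{pmatrix}X&0\\0&0\end{pmatrix}
+\begin{pmatrix}-XHP\\ I\end{pmatrix}\widetilde K^{-1}\begin{pmatrix}-XHP\\ I\end{pmatrix}^T .
\]
Replacing $\cM$ by $\widetilde\cM$ on the left-hand sides in \eqref{eq:blocks} therefore produces $X+\Psi\widetilde K^{-1}\Psi^T$ and $\widetilde K^{-1}$. The remaining claims follow.
\end{proof}

\subsection{Simultaneous Application of Local Matrices}

We use the following theorem of Lotti and Romani \cite{LR}. In the usual notation for exponents of rectangular matrix multiplication, it says that $\omega(1,1,k)-k\to1$ as $k\to\infty$.

\begin{theorem}[\cite{LR}]\label{thm:LR}
For every $\delta'>0$ there is an integer $k$ such that an $m\times m$ matrix can be multiplied by an $m\times m^k$ matrix in $O(m^{k+1+\delta'})$ arithmetic operations.
\end{theorem}

Let $q\le n/2$ be a power of two. Suppose that $H=G^T\operatorname{diag}(a_z)G\asymp A$, and that the entries of the symmetric blocks $a_z$ are given as binary numbers with $O(q)$ digits. For each power of two $\ell\le q$, define the matrices \eqref{eq:X} by Lemma~\ref{lem:two} with $t=q/\ell$. The \emph{matrices of level $\ell$} are
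\[
\widetilde K_\ell,\qquad R_\ell X_{2\ell}R_\ell^T,\qquad R_\ell\Psi_{2\ell},\qquad (R_\ell\Psi_{2\ell})^T,
\]
where the last three occur only if $2\ell\le q$. We also count $X_1,\Psi_1,\Psi_1^T$ as matrices of level one. The rows and columns of a matrix of level $\ell$ are indexed by subsets of $\Omega_\ell$, and its reach is $O(q)$.

\begin{lemma}\label{lem:batch}
Let $\delta>0$, and suppose that $q^{d+1}\le c\log N$ for a sufficiently small constant $c$. After a setup of $O(Nq)$ operations, each matrix of level $\ell$ can be applied to a vector in $O(N\ell^{-d}q^\delta)$ operations.
\end{lemma}

\begin{proof}
Divide $\cC$ into $Nq^{-d}$ cubic blocks of side $q$. Each of the matrices is a linear combination of products of $H$, $A$, the transfer operators and their transposes. In each product the reaches of the factors add up to $O(q)$. The \emph{neighbourhood} of a block consists of the lattice points within distance $Cq$ of it, where $Cq$ exceeds all these sums by at least one. The \emph{pattern} of the block records, for each position in its neighbourhood, whether it is a node, whether it is a cell, and in the latter case the digits of $a_z$.

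All grids involved are invariant under translation by $q\Z^d$. Therefore the rows that belong to a block are supported in its neighbourhood and depend, up to translation, only on its pattern. They can be computed from the pattern in $q^{O(1)}$ operations, by restricting all factors to the neighbourhood.

A pattern has $O(q^{d+1})$ binary digits. Inserting all patterns into a binary tree groups the blocks by pattern in $O(Nq)$ operations. There are at most $\exp(Cq^{d+1})\le\sqrt N$ distinct patterns. The submatrices for all patterns and levels are thus computed in $\sqrt N\,q^{O(1)}=O(N)$ operations.

Now fix a matrix of level $\ell$ and a vector. After padding with zeros, each submatrix has size $m\times m$ with $m=O((q/\ell)^d)$. For each pattern, we collect as columns the restrictions of the vector to the neighbourhoods with that pattern. We multiply these columns by the common submatrix in groups of $m^k$, using Theorem~\ref{thm:LR} with $\delta'=\delta/d$. At most one group per pattern is incomplete. The total cost is
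\[
O\big(Nq^{-d}m^{1+\delta/d}+\sqrt N\,m^{k+1+\delta/d}\big)=O(N\ell^{-d}q^\delta),
\]
because every fixed power of $q$ is $O(\sqrt N)$.
\end{proof}

\subsection{Complexity}

We can now assemble the cycle.

\begin{theorem}\label{thm:linear}
Let $0<\delta<1/(d+1)$ and $p\ge1$. Given the blocks of an admissible matrix $H$ and a vector $g$, one can compute $s$ with $\|s-H^{-1}g\|_H\le e^{-p}\|H^{-1}g\|_H$ in
\[
O\Big(Np^{\frac12+\delta}+Np\,(\log N)^{-\frac1{d+1}+\delta}\Big)
\]
operations, including all setup.
\end{theorem}

\begin{proof}
Let $t_*$ be a large constant power of two, and put $q_*=\min\{\sqrt p,\ (c\log N)^{1/(d+1)}\}$. If $q_*<2t_*$, then $p$ or $N$ is bounded. In that case $O(p)$ Richardson steps with the preconditioner $L^{-1}B_1$ meet the bound. Otherwise let $q$ be the largest power of two not exceeding $q_*$.

By bisection, round each $a_z$ to a symmetric matrix whose entries have $O(q)$ binary digits, with error at most $\mu e^{-q}/2$ in norm. This costs $O(Nq)$ operations and gives $\widetilde H\approx_{e^{-q}}H$. All matrices below are formed from $\widetilde H$ and applied as in Lemma~\ref{lem:batch}.

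Put $\eta_\ell=e^{-q/\ell}$. For $\ell=q/t_*,\,q/(2t_*),\dots,1$ we construct a symmetric operator
\begin{equation}\label{eq:Y}
Y_\ell\approx_{\eta_\ell}\widetilde K_\ell^{-1}.
\end{equation}
By Lemma~\ref{lem:two}, property \eqref{eq:Y} implies
\begin{equation}\label{eq:Z}
Z_\ell:=X_\ell+\Psi_\ell Y_\ell\Psi_\ell^T\approx_{2\eta_\ell}\widetilde H^{-1}.
\end{equation}

For $\ell=q/t_*$, the tolerance $\eta_\ell$ is a constant and $\widetilde K_\ell^{-1}\asymp B_\ell$. We let $Y_\ell$ consist of a constant number of damped Richardson steps for $\widetilde K_\ell$, preconditioned by $B_\ell$.

Given $Y_{2\ell}$, define
\[
V_\ell=\ell^{2-d}I+R_\ell X_{2\ell}R_\ell^T+(R_\ell\Psi_{2\ell})\,Y_{2\ell}\,(R_\ell\Psi_{2\ell})^T,\qquad
Y_\ell=\sum_{i=0}^{2}(I-V_\ell\widetilde K_\ell)^iV_\ell .
\]
We have $V_\ell=\ell^{2-d}I+R_\ell Z_{2\ell}R_\ell^T$. By \eqref{eq:K} and \eqref{eq:Z}, $V_\ell\approx_{2\eta_{2\ell}}K_\ell^{-1}$, and so $V_\ell\approx_{3\eta_{2\ell}}\widetilde K_\ell^{-1}$. The operator $Y_\ell$ is symmetric, and
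\[
Y_\ell\widetilde K_\ell=I-(I-V_\ell\widetilde K_\ell)^3
\]
has eigenvalues $1+O(\eta_{2\ell}^3)$. Since $\eta_\ell=\eta_{2\ell}^2$ and $\eta_{2\ell}\le e^{-t_*}$, property \eqref{eq:Y} follows when $t_*$ is large enough.

One application of $Y_\ell$ uses three applications of $Y_{2\ell}$ and a bounded number of products with matrices of level $\ell$. As $3<2^d$, Lemma~\ref{lem:batch} shows that one application of $Z_1$ costs
\[
O\Big(\sum_{j\ge0}3^j\,N2^{-jd}q^\delta\Big)=O(Nq^\delta).
\]
Finally, $Z_1\approx_{3e^{-q}}H^{-1}$. The iteration $s\leftarrow s+Z_1(g-Hs)$ therefore contracts the error in the $H$-norm by a factor of at most $e^{-q/2}$. Starting from zero, $\lceil2p/q\rceil$ steps suffice. Since $q^2\le p$, the total cost is $O(Nq+Npq^{\delta-1})=O(Npq^{\delta-1})$. Substituting the value of $q$ gives the result.
\end{proof}

Combining this solver with Theorem~\ref{thm:rate} gives our main result.

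\begin{theorem}\label{thm:main}
Let $d\ge2$, $0<\delta<1/(d+1)$, $\err(x_0)\le1$ and $p=\log(1/\eps)\ge2$. With the solver of Theorem~\ref{thm:linear}, Algorithm~\ref{alg} returns a point with $\err\le\eps$ after $O(N\log p)$ evaluations and
\begin{equation}\label{eq:total}
O\Big(Np^{\frac12+\delta}+Np\,(\log N)^{-\frac1{d+1}+\delta}\Big)
\end{equation}
operations. In particular, if $\eps\ge N^{-b}$ for a fixed $b>0$, the number of operations is
\[
O\Big(N\big(\log(1/\eps)\big)^{\frac d{d+1}+\delta}\Big).
\]
An arbitrary starting point adds $O(N\log(2+\err(x_0)))$ to both counts.
\end{theorem}

\begin{proof}
The stopping rule and \eqref{eq:lambda} guarantee the accuracy. The Newton system of iteration $k$ is solved to accuracy $e^{-p_k}$, where $p_k=\alpha\log(1/\lambda_k)$; we may take $\bar\lambda$ so small that $p_k\ge1$. By Theorem~\ref{thm:rate}, $p_{k+1}\ge(1+\alpha/2)p_k$. Until the algorithm stops, $p_k\le Cp$. There are therefore $O(\log p)$ such iterations, and the costs in Theorem~\ref{thm:linear} sum geometrically to \eqref{eq:total}. All other work is $O(N)$ per iteration. If $\eps\ge N^{-b}$, then $\log N\ge p/b$, which gives the second bound.
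\end{proof}

\section{Comparison with Single-level Methods}\label{sec:lower}

A \emph{sweep} consists of one evaluation of each of the $N$ terms, at arguments that may be chosen adaptively. A \emph{full-sweep method} obtains all its information about $f$ from sweeps, and may do unlimited computation between evaluations. The class contains gradient, conjugate gradient, quasi-Newton and Newton methods, with any preconditioner, linear solver, line search or trust region. It also contains NeMO, since each of its coarse models is assembled from a full gradient and Hessian.

Both lower bounds come from one family of scalar functions. Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(t)=-2t$ for $|t|\le1/2$. Fix $c_0\in(0,1/4]$ with $c_0|\chi''|\le1$ and $c_0|\chi'''|\le1$. Given $w_0>0$ and independent uniform signs $\sigma_1,\sigma_2,\dots$, define
\begin{gather*}
w_{j+1}=c_0\min\{w_j,w_j^2\},\qquad m_j=\sum_{i=1}^j\sigma_iw_i,\\
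\psi(t)=t^2+\sum_{j\ge0}\sigma_{j+1}w_{j+1}w_j\,\chi\Big(\frac{t-m_j}{w_j}\Big).
\end{gather*}

\begin{lemma}\label{lem:scalar}
We have $1\le\psi''\le3$, and $\psi''$ is $1$-Lipschitz. The minimizer of $\psi$ is $t_\star=\sum_{i\ge1}\sigma_iw_i$, and $|t_\star|\le w_0$. Adaptive queries for $(\psi,\psi',\psi'')$ can be answered by revealing the signs in order, with at most two new signs per query in conditional expectation.
\end{lemma}

\begin{proof}
Let $I_j=(m_j-w_j,m_j+w_j)$. Since $w_{j+1}\le w_j/4$, the interval $I_{j+1}$ lies in the middle half of $I_j$. The second and third derivatives of the $j$th term of the series are bounded by one. They vanish outside $I_j$ and on its middle half, so at each point at most one term contributes to them. The series converges in $C^2$, because $\sum_jw_{j+1}/w_j<\infty$. This proves the claims on $\psi''$.

By induction, the sum of $t^2$ and the terms of index less than $j$ has derivative $2(t-m_j)$ on $I_j$. Since $t_\star\in I_j$ for all $j$, we obtain $\psi'(t_\star)=0$.

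If $t\notin I_j$, the answer at $t$ depends only on $\sigma_1,\dots,\sigma_j$. We reveal signs until this happens. The two possible intervals $I_{j+1}$ are disjoint, so each new sign ends the process with probability at least $1/2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\mu=1$, $L=3$ and $M=1$. Consider a possibly randomized method whose output $\hat x$ satisfies $\mathbb E\err(\hat x)^2\le\eps^2$ for every problem \eqref{eq:fine} with $\err(0)\le1$. There are positive constants $c,C,\eps_0$, depending only on $d$, such that the following hold for $\eps\le\eps_0$.
\begin{itemize}
\item[(a)] The method needs at least $cN\log\log(1/\eps)$ evaluations in the worst case.
\item[(b)] If it is a full-sweep method, it needs at least $c\min\{\log(1/\eps),\log N\}-C$ sweeps in the worst case.
\end{itemize}
\end{theorem}

\begin{proof}
Call a node \emph{odd} if all its coordinates are odd. There are $N'=2^{-d}N$ odd nodes, and every cell $z$ has exactly one odd corner $y$. Put $g_z=G\mathbf 1_y(z)$, where $\mathbf 1_y$ is the unit vector at $y$. Then $1\le|g_z|^2\le2^d$.

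To each odd node assign a function $\psi_y$, equal either to $t^2$ or to an independent copy of $\psi$, and let $t_y$ be its minimizer. Define
\[
W_z(\xi)=|g_z|^2\,\psi_y(\pi_z\xi)+\big|\xi-(\pi_z\xi)g_z\big|^2,\qquad \pi_z\xi=g_z^T\xi/|g_z|^2 .
\]
The Hessian of $W_z$ has eigenvalues in $[1,3]$ and is $1$-Lipschitz, so Assumption~\ref{ass} holds. The vector $x_\star=\sum_yt_y\mathbf 1_y$ minimizes every term, and $\|x_\star\|_A^2\le4^d\sum_yt_y^2$.

An evaluation of $W_z$ is answered by one query to $\psi_y$. Let $J_y$ be the number of signs of $\psi_y$ revealed when the method stops. Conditionally on the revealed signs and on the method's own randomness, the other signs remain independent and uniform. The conditional variance of $t_y$ is therefore at least $w_{J_y+1}^2$. For a cell $z$ with odd corner $y$, we have $|G(\hat x-x_\star)(z)|\ge|\pi_zG\hat x(z)-t_y|$. Averaging over the signs gives
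\begin{equation}\label{eq:variance}
\eps^2N\ge\sum_y\mathbb E\,w_{J_y+1}^2,
\end{equation}
where the sum is over the nodes that received a copy of $\psi$.

(a) Give every odd node a copy of $\psi$ with $w_0=2^{-d}$. Then $\err(0)\le1$ and $c_0w_j=(c_0w_0)^{2^j}$. If the method uses at most $T$ evaluations, then $\sum_y\mathbb EJ_y\le2T$. Put $j=\lceil4T/N'\rceil$. By Markov's inequality, the expected number of nodes with $J_y\le j$ is at least $N'/2$. So \eqref{eq:variance} gives $w_{j+1}^2\le2^{d+1}\eps^2$. Hence $j\ge\log_2\log(1/\eps)-C$, which proves (a).

(b) Give one odd node $y$ a copy of $\psi$ with $w_0=2^{-d}\sqrt N$, and give the others $t^2$. Again $\err(0)\le1$. A sweep makes $2^d$ queries to $\psi_y$. After at most $k$ sweeps, $J_y\le2^{d+2}k$ with probability at least $1/2$. Put $\bar\eps=\max\{\eps,N^{-1/2}\}$. By \eqref{eq:variance},
\[
w_{2^{d+2}k+1}\le\bar\eps\sqrt{2N}.
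\]
Let $i$ be the first index with $w_i\le\bar\eps\sqrt{2N}$. All earlier terms exceed one, so $w_i=c_0^iw_0$. It follows that
\[
c_0^{\,2^{d+2}k+1}\le c_0^i\le2^{d+1}\bar\eps,
\]
which proves (b).
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together give the separation.

\begin{corollary}
Fix $d\ge2$, $b>0$ and $\delta>0$, and let $\eps\ge N^{-b}$ be sufficiently small. On the class of Theorem~\ref{thm:lower}, Algorithm~\ref{alg} uses the optimal number $\Theta(N\log\log(1/\eps))$ of evaluations in the worst case. Its evaluations and operations together number $O(N(\log(1/\eps))^{d/(d+1)+\delta})$. Every full-sweep method needs $\Omega(N\log(1/\eps))$ evaluations alone.
\end{corollary}

The last bound is attained by the preconditioned gradient method. Thus, in this range of accuracies, second derivatives do not improve the worst-case order of full-sweep methods.

\section{Comments and Perspectives}

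We have shown that a Newton-type multilevel method can do asymptotically less work than every full-sweep method, and less than the multigrid bound for a single linear problem. The hierarchy is used in two ways. An adaptive coarse model removes, at linear cost, the concentrated errors that delay the fast convergence of Newton's method. A cycle with fewer digits on coarser grids then makes an accurate Newton step cheaper than a sequence of ordinary cycles.

These are results on worst-case complexity in exact arithmetic. The method of Section~\ref{sec:conv} uses only standard components, but the exponent $\alpha$ given by the proof is very small. The solver of Section~\ref{sec:linear} depends on repeated patterns and on fast matrix multiplication, and we do not expect it to be competitive at practical sizes. We make no claim about rounding errors or bit complexity.

The exact order of the operation count remains open. At polynomial accuracy, the total work per unknown lies between $\log\log(1/\eps)$ and $(\log(1/\eps))^{d/(d+1)+\delta}$. For much smaller $\eps$, the bound \eqref{eq:total} saves only a power of $\log N$. It would also be useful to obtain a saving for $d\ge3$ with classical matrix products, and to treat graded meshes and degenerate energies.

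\begin{thebibliography}{99}

\bibitem{ABPR} E.~L. Allgower, K.~B\"ohmer, F.~A. Potra, and W.~C. Rheinboldt. A mesh-independence principle for operator equations and their discretizations. \emph{SIAM J. Numer. Anal.}, 23:160--169, 1986.

\bibitem{ASS} Y.~Arjevani, O.~Shamir, and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.}, 178:327--360, 2019.

\bibitem{ADKF} V.~L. Arlazarov, E.~A. Dinic, M.~A. Kronrod, and I.~A. Farad\v{z}ev. On economical construction of the transitive closure of a directed graph. \emph{Soviet Math. Dokl.}, 11:1209--1210, 1970.

\bibitem{AV} O.~Axelsson and P.~S. Vassilevski. Algebraic multilevel preconditioning methods.~I. \emph{Numer. Math.}, 56:157--177, 1989.

\bibitem{CL} X.-C. Cai and X.~Li. Inexact Newton methods with restricted additive Schwarz based nonlinear elimination for problems with high local nonlinearity. \emph{SIAM J. Sci. Comput.}, 33:746--762, 2011.

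\bibitem{CGRV} H.~Calandra, S.~Gratton, E.~Riccietti, and X.~Vasseur. On high-order multilevel optimization strategies. \emph{SIAM J. Optim.}, 31:307--330, 2021.

\bibitem{CEL} E.~T. Chung, Y.~Efendiev, and W.~T. Leung. Constraint energy minimizing generalized multiscale finite element method. \emph{Comput. Methods Appl. Mech. Engrg.}, 339:298--319, 2018.

\bibitem{Giaquinta} M.~Giaquinta. \emph{Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems}. Princeton University Press, 1983.

\bibitem{GST} S.~Gratton, A.~Sartenaer, and Ph.~L. Toint. Recursive trust-region methods for multiscale nonlinear optimization. \emph{SIAM J. Optim.}, 19:414--444, 2008.

\bibitem{Hackbusch} W.~Hackbusch. \emph{Multi-Grid Methods and Applications}. Springer, 1985.

\bibitem{HMP} M.~Hauck, C.~Ma, and D.~Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.

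\bibitem{HKP} C.~P. Ho, M.~Ko\v{c}vara, and P.~Parpas. Newton-type multilevel optimization method. arXiv:1911.11366, 2019.

\bibitem{HY} K.~L. Ho and L.~Ying. Hierarchical interpolative factorization for elliptic operators: differential equations. \emph{Comm. Pure Appl. Math.}, 69:1415--1451, 2016.

\bibitem{KY} R.~Kornhuber and H.~Yserentant. Numerical homogenization of elliptic multiscale problems by subspace decomposition. \emph{Multiscale Model. Simul.}, 14:1017--1036, 2016.

\bibitem{LRW} P.~J. Lanzkron, D.~J. Rose, and J.~T. Wilkes. An analysis of approximate nonlinear elimination. \emph{SIAM J. Sci. Comput.}, 17:538--559, 1996.

\bibitem{LR} G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.}, 23:171--185, 1983.

\bibitem{MP} A.~M{\aa}lqvist and D.~Peterseim. Localization of elliptic multiscale problems. \emph{Math. Comp.}, 83:2583--2603, 2014.

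\bibitem{Nash} S.~G. Nash. A multigrid approach to discretized optimization problems. \emph{Optim. Methods Softw.}, 14:99--116, 2000.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nesterov} Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103:127--152, 2005.

\bibitem{Oswald} P.~Oswald. \emph{Multilevel Finite Element Approximation}. Teubner, 1994.

\bibitem{Owhadi} H.~Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. \emph{SIAM Rev.}, 59:99--149, 2017.

\bibitem{TX} X.-C. Tai and J.~Xu. Global and uniform convergence of subspace correction methods for some convex optimization problems. \emph{Math. Comp.}, 71:105--124, 2002.

\bibitem{TV} N.~Tsipinakis and M.~Voigt. Global $\mathcal O(k^{-2})$ convergence of multilevel gradient-regularized Newton methods. arXiv:2610.35195, 2026.

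\bibitem{WG} Z.~Wen and D.~Goldfarb. A line search multigrid method for large-scale nonlinear optimization. \emph{SIAM J. Optim.}, 20:1478--1503, 2009.

\bibitem{XCGL} J.~Xia, S.~Chandrasekaran, M.~Gu, and X.~S. Li. Superfast multifrontal method for large structured linear systems of equations. \emph{SIAM J. Matrix Anal. Appl.}, 31:1382--1411, 2009.

\end{thebibliography}
\end{document}
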